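# A short existence proof for Nash equilibria in terminating nonstationary Markov games under a probability criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$-person nonzero-sum Markov games with denumerable state spaces and finite action sets, in which the transition probabilities and the nonnegative rational rewards depend on time. Each player maximizes the probability that the reward collected before the first visit to a target set reaches a rational goal. Assuming that the target set is reached almost surely under all policies, Guo and Wen characterized the best-response values against Markov policies by optimality equations. They also obtained a Markov multipolicy that is a Nash equilibrium against history-dependent deviations. We give a short proof of their whole theorem, using only Nash's theorem for finite games, a diagonal subsequence and bounded convergence. It needs no continuity of the criterion in the policies, no uniform tail estimate and no infinite-dimensional fixed point theorem. When the one-step probability of entering the target set is bounded away from zero, the construction also gives $\epsilon$-Nash equilibria by a single backward recursion.

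**Keywords:** nonstationary nonzero-sum Markov game; probability criterion; optimality equations; Nash equilibrium; backward induction.

## 1. Introduction

The theory of stochastic games began with Shapley [13], who reduced a zero-sum dynamic game to a family of one-stage games. Its nonzero-sum counterpart has been developed under several criteria.

For the discounted criterion, Fink [5] obtained stationary equilibria with finitely many states, Federgruen [4] treated denumerable state spaces, and Jia and Ding [9] considered nonstationary data. Rieder [12] and Fudenberg and Levine [6] approached infinite-horizon equilibria through finite-horizon games, in settings where the distant future has little effect on payoffs. Maitra and Sudderth [10] obtained subgame-perfect equilibria for bounded payoffs that are continuous functions of the play.

For the expected total reward, Dufour and Prieto-Rumeau [3] studied absorbing games, in which the absorption time has finite mean. For bounded Borel payoffs with countably many states and finitely many actions, a recent preprint of Yin [15] gives $\epsilon$-equilibria in history-dependent policies.

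For the probability criterion, Huang and Guo [8] treated stationary nonzero-sum games. Guo and Wen [7] allowed the data to vary with time, with denumerable states, finite action sets, nonnegative rational rewards and rational goals. Their main theorem [7, Theorem 2] assumes that the target set is reached almost surely under every multipolicy. It identifies the best-response value against Markov opponents as the unique solution of the optimality equations, and it provides a Markov Nash equilibrium. In this model the payoff can be discontinuous in the play and the passage time can have infinite mean; see Example 2.

The proof in [7] is the only earlier proof of this theorem known to us. It establishes a comparison theorem and a policy evaluation equation, and deduces that the criterion is continuous on the space of Markov policies. It then solves the best-response problem by monotone iteration, shows that the best-response correspondence is upper semicontinuous, and applies Fan's fixed point theorem.

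We prove the same theorem in two steps.

1. If a Markov multipolicy and bounded functions satisfy the one-stage equilibrium conditions, then those functions are both the payoffs and the best-response values (Lemma 1).
2. The one-stage conditions always have a solution. Backward induction solves them up to any finite time, and they are preserved under pointwise limits (Lemma 2).

The saving comes from treating the values as unknowns and taking the limit in the one-stage conditions. Payoffs of the infinite game are never compared along a sequence of policies, so termination is used for one multipolicy at a time. Moreover, the best-response problem needs no separate construction: it is the case of step 2 in which only one player is free to choose.

The ingredients are classical, and our contribution is the short proof obtained by combining them. The one-stage conditions go back to [13, 5], and finite-horizon approximation is the idea of [12, 6]. The remaining goals are already carried as a state variable in [8, 7]. Lemma 1 is the supermartingale argument familiar from gambling theory [2]. It takes the place of the comparison theorem of [7], and the same argument is used for zero-sum stopping games with the probability criterion by Wen, Guo, Guo and Zheng [14, Lemma 3.5]. Both lemmas are proved in full. Beyond basic analysis and probability we use only Nash's theorem [11], which is itself a special case of the result (Example 1).

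Section 2 describes the model, Section 3 contains the two lemmas, and Section 4 deduces the theorem. Sections 5 and 6, which the proof does not use, give the backward recursion and two examples.

## 2. The game model

The model is that of [7]. Let $I=\{1,\dots,N\}$ be the set of players, and let $\mathscr P(B)$ denote the set of probability vectors on a finite set $B$. The data at time $n\ge0$ are:

- a denumerable state space $S_n$, which contains a fixed nonempty target set $D$;
- a nonempty finite action set $A_n^k(i)$ for each $k\in I$ and $i\in S_n$;
- a probability $p_n(\cdot\mid i,\boldsymbol a)$ on $S_{n+1}$ for each $i\in S_n$ and $\boldsymbol a\in\prod_k A_n^k(i)$;
- a vector $\boldsymbol r_n(i,\boldsymbol a)=(r_n^k(i,\boldsymbol a))_{k\in I}$ of nonnegative rational rewards.

A *position* is a triple $x=(n,i,\boldsymbol\lambda)$, where $n$ is the time, $i\in S_n$ is the state, and $\boldsymbol\lambda\in\mathbb Q^N$ lists the remaining goals. Write $A^k(x)=A_n^k(i)$ and $r^k(x,\boldsymbol a)=r_n^k(i,\boldsymbol a)$. Under the action profile $\boldsymbol a$, the next position is
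$$
y=(n+1,\ j,\ \boldsymbol\lambda-\boldsymbol r_n(i,\boldsymbol a))
\quad\text{with probability}\quad q(y\mid x,\boldsymbol a):=p_n(j\mid i,\boldsymbol a).
$$

Fix a set $E$ of positions that contains all positions of time $0$ and is closed under transitions of positive probability. The reader may take $E$ to be the set of all positions; another choice appears only in Remark 1. The set $E$ is countable. Let $C\subset E$ consist of the positions whose state is not in $D$.

**Definition 1.** A *policy* $\pi^k$ of player $k$ assigns to each finite history $h=(z_0,\boldsymbol a_0,\dots,\boldsymbol a_{t-1},z_t)$ of positions and action profiles an element $\pi^k(h)\in\mathscr P(A^k(z_t))$. It is *Markov* if $\pi^k(h)$ depends only on $z_t$, and we then write $\pi^k(z_t)$. The sets of policies and of Markov policies are $\Pi^k$ and $\Pi_m^k$. The corresponding sets of multipolicies are $\boldsymbol\Pi=\prod_k\Pi^k$ and $\boldsymbol\Pi_m=\prod_k\Pi_m^k$.

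We write $[\boldsymbol\pi^{-k},\sigma]$ for $\boldsymbol\pi$ with its $k$th component replaced by $\sigma$, and use the same notation for profiles of mixed actions.

The players randomize independently given the history. A starting position $x$ and a multipolicy $\boldsymbol\pi$ thus determine a law $\mathbb P_x^{\boldsymbol\pi}$ of the play $Z_0=x,Y_0,Z_1,Y_1,\dots$, where $Z_t$ is the position after $t$ moves and $Y_t$ is the action profile chosen there. Put
$$
H_t=(Z_0,Y_0,\dots,Z_t),\qquad \tau=\inf\{t\ge0: Z_t\notin C\}.
$$
For $x=(n,i,\boldsymbol\lambda)$, the probability criterion and the best-response value of player $k$ are
$$
F^k(x,\boldsymbol\pi)=\mathbb P_x^{\boldsymbol\pi}\Big(\sum_{t<\tau}r^k(Z_t,Y_t)\ge\lambda^k\Big),
\qquad
\hat F^k(x,\boldsymbol\pi^{-k})=\sup_{\sigma\in\Pi^k}F^k(x,[\boldsymbol\pi^{-k},\sigma]).
\tag{1}
$$

**Definition 2.** Let $\epsilon\ge0$. A multipolicy $\boldsymbol\pi$ is an *$\epsilon$-Nash equilibrium* if $F^k(x,\boldsymbol\pi)\ge\hat F^k(x,\boldsymbol\pi^{-k})-\epsilon$ for every $k\in I$ and every position $x$ of time $0$. For $\epsilon=0$ it is a *Nash equilibrium*.

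## 3. Preliminaries

We use the termination condition of [7].

**Assumption A.** $\mathbb P_x^{\boldsymbol\pi}(\tau<\infty)=1$ for all $x\in E$ and $\boldsymbol\pi\in\boldsymbol\Pi$.

**Remark 1.** In [7] this condition is explained and used as termination from every state at every time. That is Assumption A with $E$ the set of all positions.

Its formal wording in [7] mentions only histories of positive probability. To cover this reading too, take $E$ to be the set of positions reachable from time $0$. The players can follow the actions of a history leading to $x\in E$ and then switch to any multipolicy, so that wording implies Assumption A for this $E$. Outside this $E$, the conditional probabilities that define the criterion in [7] condition on null events under every multipolicy.

Let $g^k(n,i,\boldsymbol\lambda)=\mathbb I_{\{\lambda^k\le0\}}$. The remaining goal at $Z_\tau$ is the initial goal minus the reward collected. Hence Assumption A gives
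$$
F^k(x,\boldsymbol\pi)=\mathbb E_x^{\boldsymbol\pi}\,g^k(Z_\tau).
\tag{2}
$$

Let $\mathscr U^k$ be the set of functions $u:E\to[0,1]$ that agree with $g^k$ outside $C$. For $x\in C$ and $\boldsymbol\mu\in\prod_l\mathscr P(A^l(x))$, define
$$
T^{\boldsymbol\mu}u(x)=\sum_{\boldsymbol a}\mu^1(a^1)\cdots\mu^N(a^N)\sum_{y\in E}q(y\mid x,\boldsymbol a)\,u(y).
\tag{3}
$$
If $x$ has time $n$, this involves only the values of $u$ at time $n+1$.

For $\boldsymbol\pi\in\boldsymbol\Pi_m$ and $u\in\mathscr U^k$, the *one-stage condition* of player $k$ at $x\in C$ is
$$
u(x)=T^{\boldsymbol\pi(x)}u(x)\ \ge\ T^{[\boldsymbol\pi^{-k}(x),\mu]}u(x)
\qquad\text{for all }\mu\in\mathscr P(A^k(x)).
\tag{4}
$$

**Lemma 1.** *Suppose that Assumption A holds, and that $\boldsymbol\pi\in\boldsymbol\Pi_m$ and $u\in\mathscr U^k$ satisfy (4) at every $x\in C$. Then*
$$
u(x)=F^k(x,\boldsymbol\pi)=\hat F^k(x,\boldsymbol\pi^{-k})\qquad\text{for all }x\in E.
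$$

*Proof.* Fix $x\in E$ and $\sigma\in\Pi^k$, and take expectations under $\mathbb P_x^{[\boldsymbol\pi^{-k},\sigma]}$. On the event $\{t<\tau\}$, which is determined by $H_t$, (4) gives
$$
\mathbb E[u(Z_{t+1})\mid H_t]=T^{[\boldsymbol\pi^{-k}(Z_t),\,\sigma(H_t)]}u(Z_t)\le u(Z_t),
$$
with equality if $\sigma=\pi^k$. On $\{t\ge\tau\}$ we have $Z_{(t+1)\wedge\tau}=Z_{t\wedge\tau}$. By induction on $t$,
$$
\mathbb E\,u(Z_{t\wedge\tau})\le u(x),\qquad\text{with equality if }\sigma=\pi^k.
\tag{5}
$$
By Assumption A, $u(Z_{t\wedge\tau})\to u(Z_\tau)=g^k(Z_\tau)$ almost surely. Bounded convergence and (2) give $F^k(x,[\boldsymbol\pi^{-k},\sigma])\le u(x)$, with equality if $\sigma=\pi^k$. ∎

The next lemma does not need Assumption A. It uses **Nash's theorem** [11]: *a game with finitely many players, nonempty finite action sets and real payoffs has a profile of independent mixed actions at which no player can increase their expected payoff by changing only their own mixed action.*

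**Lemma 2.** *Let $\emptyset\ne J\subseteq I$, and prescribe a Markov policy for each player outside $J$. Then there are $\boldsymbol\pi\in\boldsymbol\Pi_m$ with the prescribed components and functions $u^k\in\mathscr U^k$, $k\in J$, such that $(\boldsymbol\pi,u^k)$ satisfies (4) for every $k\in J$ and $x\in C$.*

*Proof.* Fix $M\ge1$. Start from $u^k=g^k$ for $k\in J$ and from any $\boldsymbol\pi\in\boldsymbol\Pi_m$ with the prescribed components. For $n=M-1,\dots,0$ in turn, modify them at each $x\in C$ of time $n$ as follows.

Consider the game in which each $k\in J$ chooses $\mu^k\in\mathscr P(A^k(x))$ and receives $T^{\boldsymbol\mu}u^k(x)$, where $\mu^l=\pi^l(x)$ for $l\notin J$. By (3), this is the mixed extension of a finite game. Let $(\pi^k(x))_{k\in J}$ be one of its Nash equilibria, and let $(u^k(x))_{k\in J}$ be the equilibrium payoffs. Then (4) holds at $x$ for all $k\in J$. The later steps do not disturb it, since they change nothing at times $n$ and $n+1$.

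Call the result $(\boldsymbol\pi_M,(u_M^k)_{k\in J})$. It satisfies (4) at all positions in $C$ of time less than $M$.

Each such result is a family of numbers in $[0,1]$, indexed by the same countable set. By the diagonal argument, a subsequence converges coordinatewise as $M\to\infty$, say to $(\boldsymbol\pi,(u^k)_{k\in J})$. The action sets are finite, so $\boldsymbol\pi\in\boldsymbol\Pi_m$. The prescribed components and the values of $u^k$ outside $C$ were never changed.

Fix $x\in C$, $k\in J$ and $\mu\in\mathscr P(A^k(x))$. Relation (4) holds for $(\boldsymbol\pi_M,u_M^k)$ once $M$ exceeds the time of $x$. In (3) the outer sum is finite, and the inner sum converges along the subsequence by bounded convergence. Hence (4) holds for the limit. ∎

## 4. The existence of a Nash equilibrium

We can now prove the main theorem of Guo and Wen [7, Theorem 2].

**Theorem 1.** *For the model of Section 2, Assumption A implies the following.*

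**(a)** *Let $k\in I$ and let $\boldsymbol\pi^{-k}$ consist of Markov policies. Then $\hat F^k(\cdot,\boldsymbol\pi^{-k})$ is the unique solution in $\mathscr U^k$ of the optimality equations*
$$
u(x)=\max_{\mu\in\mathscr P(A^k(x))}T^{[\boldsymbol\pi^{-k}(x),\mu]}u(x),\qquad x\in C.
\tag{6}
$$
*For this solution, some $\sigma_*\in\Pi_m^k$ attains the maximum at every $x\in C$ and satisfies $F^k(\cdot,[\boldsymbol\pi^{-k},\sigma_*])=\hat F^k(\cdot,\boldsymbol\pi^{-k})$.*

**(b)** *There is $\boldsymbol\pi_*\in\boldsymbol\Pi_m$ such that, for all $k\in I$ and $x\in C$,*
$$
F^k(x,\boldsymbol\pi_*)=\hat F^k(x,\boldsymbol\pi_*^{-k})
=\max_{\mu\in\mathscr P(A^k(x))}T^{[\boldsymbol\pi_*^{-k}(x),\mu]}\hat F^k(\cdot,\boldsymbol\pi_*^{-k})(x).
$$

**(c)** *Any such $\boldsymbol\pi_*$ is a Nash equilibrium.*

*Proof.* The maxima exist because (3) is linear in $\mu^k$ and $A^k(x)$ is finite.

(a) Lemma 2 with $J=\{k\}$ gives $\sigma_*\in\Pi_m^k$ and $u\in\mathscr U^k$ such that $([\boldsymbol\pi^{-k},\sigma_*],u)$ satisfies (4) on $C$. Thus $u$ solves (6) and $\sigma_*$ attains the maxima. By Lemma 1,
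$$
u=F^k(\cdot,[\boldsymbol\pi^{-k},\sigma_*])=\hat F^k(\cdot,\boldsymbol\pi^{-k}).
$$
If $v\in\mathscr U^k$ is any solution of (6), let $\sigma$ be a Markov policy that selects a maximizer for $v$ at each $x\in C$. Then $([\boldsymbol\pi^{-k},\sigma],v)$ satisfies (4), so $v=\hat F^k(\cdot,\boldsymbol\pi^{-k})$ by Lemma 1.

(b) Take $\boldsymbol\pi_*$ and $(u^k)_{k\in I}$ from Lemma 2 with $J=I$. Lemma 1 gives $u^k=F^k(\cdot,\boldsymbol\pi_*)=\hat F^k(\cdot,\boldsymbol\pi_*^{-k})$, and the remaining equality is (4).

(c) At positions of time $0$ in $C$, use the first equality in (b). Outside $C$, the payoff of player $k$ equals $g^k$ under every multipolicy. ∎

**Remark 2.** To recover the statement in the notation of [7], write
$$
u_n(i,\boldsymbol\lambda)=u(n,i,\boldsymbol\lambda),\qquad
\phi_n^k(\cdot\mid i,\boldsymbol\lambda)=\pi^k(n,i,\boldsymbol\lambda),\qquad
F_n^k(i,\boldsymbol\lambda,\boldsymbol\pi)=F^k((n,i,\boldsymbol\lambda),\boldsymbol\pi).
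$$
Three points complete the translation.

- For $u\in\mathscr U^k$, the terms with $y\notin C$ in the inner sum of (3) add up to $\mathbb I_{\{r_n^k(i,\boldsymbol a)\ge\lambda^k\}}\,p_n(D\mid i,\boldsymbol a)$. So (3) is the operator $T_{n,k}^{\boldsymbol\mu}$ of [7] applied to $u_{n+1}$.
- The function class of [7] also requires $u=1$ where $\lambda^k<0$. The function $\hat F^k$ has this property because rewards are nonnegative. It is therefore the unique solution in that smaller class as well.
- At times $n\ge1$, [7] defines the best-response value as a supremum over Markov policies only. By (a), the supremum in (1) is attained by a Markov policy, so the two definitions agree.

## 5. An algorithm

The first half of the proof of Lemma 2, with $J=I$, is a recursion. It starts from $u^k=g^k$ at time $M$ and solves one finite game at each position of $C$ at times $M-1,\dots,0$. Such recursions are standard for discounted games; see, for example, [1]. Here the output $\boldsymbol\pi_M$ has the following error bound.

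**Theorem 2.** *Suppose that there are constants $\beta_n\in[0,1]$ with $p_n(D\mid i,\boldsymbol a)\ge\beta_n$ for all $n<M$, all $i\in S_n\setminus D$ and all admissible $\boldsymbol a$. Then $\boldsymbol\pi_M$ is an $\epsilon_M$-Nash equilibrium, where $\epsilon_M=\prod_{n<M}(1-\beta_n)$.*

*Proof.* Fix $k\in I$ and a position $x$ of time $0$. Under any multipolicy, $\mathbb P_x(\tau>t+1)\le(1-\beta_t)\,\mathbb P_x(\tau>t)$ for $t<M$. Hence $\mathbb P_x(\tau>M)\le\epsilon_M$.

Let $W$ be the indicator of the event in (1). By construction, $u_M^k(Z_{M\wedge\tau})=g^k(Z_{M\wedge\tau})$. Since rewards are nonnegative,
$$
u_M^k(Z_{M\wedge\tau})\le W\le u_M^k(Z_{M\wedge\tau})+\mathbb I_{\{\tau>M\}}.
$$
The derivation of (5) for $t=M$ uses (4) only at times less than $M$, and it does not use Assumption A. Therefore, for every $\sigma\in\Pi^k$,
$$
F^k(x,[\boldsymbol\pi_M^{-k},\sigma])\le u_M^k(x)+\epsilon_M\le F^k(x,\boldsymbol\pi_M)+\epsilon_M.\qquad∎
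$$

Under Assumption B of [7] one may take $\beta_n\equiv\beta$ for some $\beta\in(0,1)$. For $\epsilon\in(0,1)$, the horizon $M=\lceil\ln\epsilon/\ln(1-\beta)\rceil$ then gives an $\epsilon$-Nash equilibrium, without the search over a grid of policies used in [7, Section 5]. If the state spaces are finite and the initial position is given, only finitely many finite games have to be solved. We make no claim about the cost of solving them.

## 6. Examples

The first example shows that any proof of Theorem 1 must use or reprove Nash's theorem.

**Example 1** (Finite games). Take a finite game with action sets $B^k$ and payoffs $w^k$, rescaled to lie in $[0,1]$. Let $S_n=\{s,d\}\cup\{0,1\}^N$ and $D=\{d\}$.

At $s$, the players choose $\boldsymbol b\in\prod_kB^k$ and receive nothing. The state moves to a random $e\in\{0,1\}^N$ whose coordinates are independent, with $e^k=1$ with probability $w^k(\boldsymbol b)$. At every other state, each player has one action and the next state is $d$. Player $k$ receives $e^k$ at $e$ and nothing at $d$.

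Then $\tau\le2$, so Assumption A holds. From the position $(0,s,(1,\dots,1))$, the criterion $F^k$ is the expectation of $w^k$ under the mixed actions chosen at $s$. Thus Theorem 1(c) contains Nash's theorem.

The second example shows that Assumption A implies neither the finite mean absorption time required in [3] nor the continuity of payoffs used in [6, 10].

**Example 2** (Slow termination). Let $S_n=\{s,d\}$ and $D=\{d\}$, with $d$ absorbing. At $s$, player $k$ chooses $a^k\in\{0,1\}$ and receives $a^k$, and $p_n(d\mid s,\boldsymbol a)=1/(n+2)$. From $x=(n,s,\boldsymbol\lambda)$, under any multipolicy,
$$
\mathbb P_x^{\boldsymbol\pi}(\tau>t)=\prod_{m=n}^{n+t-1}\frac{m+1}{m+2}=\frac{n+1}{n+t+1}.
$$
So Assumption A holds and Theorem 1 applies, although $\mathbb E_x^{\boldsymbol\pi}\tau=\infty$.

Now let $\lambda^k=1$. Player $k$ misses the goal on the play that stays at $s$ with all actions equal to $0$. This play is the limit of the plays in which player $k$ instead chooses $1$ at a single, increasingly late time, and on each of those the goal is reached. Hence the payoff is not a continuous function of the play.
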